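\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title{Sparse imaging through an unknown phase screen\\ from the cross correlations of one snapshot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show how to image a sparse scene at the full resolution of an array through an unknown phase screen, from a single snapshot and in polynomial time. The model is a periodic Fourier array with $N$ sensors and $N$ pixels. The scene has about $M$ sources of comparable strengths, with independent random positions and phases, and its density and mean power are known. The screen is arbitrary, except that it spreads each source over a spot of $W$ pixels, up to a negligible tail. We prove that the support is recovered exactly, up to a translation, when $M\gg1$, $M\ll N$, $W\ll N$ and the number of sources per spot is $\ll\sqrt N$. Here $\ll$ and $\gg$ allow for a power of $\ln N$, and the signal to noise ratio may be any fixed constant. Thus the spot may cover almost the whole image, and for $W\le\sqrt N$ almost linearly many sources can be located. The method learns from the data a quadratic filter that keeps the diagonal of the unknown correlated image and rejects its off-diagonal part. It then uses the skewness of that diagonal to focus the filter on one pixel.
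\end{abstract}

\noindent{\it Keywords}: cross correlations, random media, phase screen, blind deconvolution, support recovery

\section{Introduction}

An array that listens through an inhomogeneous medium receives distorted wave fronts. This happens in astronomy, ultrasound and radar, and it is one of the main reasons for imaging with cross correlations \cite{BPT05,GP16}. In the simplest model, the medium multiplies the signal at each sensor by an unknown phase. The data are then
\begin{equation}\label{eq:intro}
b=e^{\ii\theta}\,\Fc\rho+\mbox{noise},
\end{equation}
where $\rho\in\mathbb C^N$ is the image, $\Fc$ is the Fourier transform, and $\theta$ is the \emph{phase screen}. If we back-propagate $b$ as though the medium were homogeneous, each source becomes a spot of speckle that covers $W$ pixels, say. For a scene with $M$ sources, the number of spots that overlap at a typical pixel is
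\[
S=MW/N.
\]
We ask how large $S$ can be if the sources are to be located exactly, in polynomial time, from one snapshot.

When the measurement matrix is known, Moscoso, Novikov, Papanicolaou and Tsogka \cite{MNPT} look for the support of $\rho$ using the cross correlations $bb^*$. They keep only the diagonal of $\rho\rho^*$ as the unknown and treat the off-diagonal terms as noise, which is natural for sources with random phases. They list the inhomogeneities of the medium among the reasons for using such data. Their reduction to the diagonal is built from the exact measurement matrix, however, and so it is not available when $\theta$ is unknown.

Coherent interferometry \cite{BPT05,BGPT11} does not need $\theta$, but its resolution is the size of the spot. Convex deblurring \cite{BK17} and two-point interferometry \cite{BG21} extract finer information from its images. Sharpness maximization \cite{MB74} and blind equalization \cite{SW93} estimate the screen itself, and their classical justification holds the distortion fixed while the amount of data grows. Statistical limits for several looks with phase errors are studied in \cite{LYCM}.

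The closest quantitative results concern sparse blind deconvolution. For generic kernels of length $W$, the guarantees in \cite{ZKW} and \cite{KZLW} allow about $W^{1/3}$ and $W^{1/4}$ sources per kernel length, for approximate and exact recovery respectively, and they take the signal length to be a large power of $W$. The multichannel theory of \cite{SC} allows denser signals, with a number of channels that is polynomial in $W$. These papers admit kernels that change amplitudes as well as phases, which we do not. For the related problem of independent component analysis in dimension $W$, efficient methods use about $W^2$ independent samples \cite{AY}.

The main result of this paper is Theorem~\ref{thm:main}. For a random scene with random phases on a periodic grid, and for every screen with a localized spot, it gives exact support recovery as soon as
\begin{equation}\label{eq:law}
N\gg W+S^2,\qquad 1\ll M\ll N,
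\end{equation}
up to powers of $\ln N$. In other words, the number of sources can be almost
\[
\min\{N,\ N^{3/2}/W\}.
\]
For example, if $W=N^{2/3}$, about $N^{1/3}$ sources fit in the image without overlapping, whereas we locate almost $N^{5/6}$ of them. To our knowledge, no earlier polynomial-time guarantee for a phase screen covers the range \eqref{eq:law}.

The method carries out the reduction to the diagonal of \cite{MNPT} without knowing the medium. Several of its ingredients are known. The fourth-order operator that we iterate is the one behind the eigenmatrices of Cardoso and Souloumiac \cite{CS93}. Contracting a third moment to obtain a diagonal operator is standard in tensor methods \cite{AGHKT}. So is power iteration on fresh samples \cite{HP}, and data samples serve as starting points in dictionary learning \cite{NW}. The new step is to apply the third moment to the intensities $|\rho_k|^2$, which are skewed although the amplitudes $\rho_k$ are not, and to remove the off-diagonal terms again after every multiplication. The analysis also has to use all the overlapping patches of the image, since it contains only about $N/W$ disjoint ones.

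Section~\ref{sec:model} describes the model. Section~\ref{sec:theory} introduces quadratic filters and states the theorem. Section~\ref{sec:algo} gives the algorithm, and Section~\ref{sec:concl} the conclusions. The proof is in Appendix~\ref{sec:proofs}.

\section{Passive array imaging through a phase screen}\label{sec:model}

Consider a uniform array of dimension $d$ in the Fraunhofer regime, and an image window whose pixels have the size of the diffraction limit. We index both sensors and pixels by the periodic grid $\Gamma=(\mathbb Z/N^{1/d}\mathbb Z)^d$. After known factors are removed, propagation in a homogeneous medium is the unitary discrete Fourier transform $\Fc$. The medium adds a phase $\theta_j$ at sensor $j$, the same for all sources. This is the isoplanatic form of the random travel time model \cite{BGPT11}. Hence
\begin{equation}\label{eq:data}
b_j=e^{\ii\theta_j}(\Fc\rho)_j+\sigma\xi_j,\qquad j\in\Gamma,
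\end{equation}
where the $\xi_j$ are independent standard complex Gaussian variables.

We write $|\cdot|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix. The coordinate vectors are $\delta_k$, the shifts are $(\tau_iu)_k=u_{i+k}$, and $\Lambda_r=\{k:|k|_\infty\le r\}$.

\subsection{The scene and the screen}

The operator $A=\Fc^*e^{\ii\theta}\Fc$ is a unitary convolution. Its kernel $a=A\delta_0$ is the spot produced by one source. We fix $0<\gamma\le1$ and $\kappa\ge0$, and make three assumptions.

\begin{itemize}
\item[(A1)] The $\rho_k$ are independent and identically distributed. Each is zero with probability $1-p$. Otherwise its intensity $\chi_k=|\rho_k|^2$ has an arbitrary law on $[\gamma,1]$, and its phase is uniform and independent of $\chi_k$. We set $M=pN$.
\item[(A2)] The noise is independent of $\rho$, and $0\le\sigma^2\le\kappa p$.
\item[(A3)] The screen is deterministic, and $\sum_{k\notin\Lambda_r}|a_k|\le N^{-10}$. We set $W=(2r+1)^d$ and $S=pW$.
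\end{itemize}

Assumption (A2) allows any fixed signal to noise ratio. A random screen that is independent of the scene and the noise is covered by conditioning on it.

To interpret (A3), suppose that $\theta$ samples a real periodic function on the unit aperture. Suppose also that this function extends holomorphically to a strip of half-width $\delta\in[1/N,1]$, where its imaginary part is bounded by one. The Fourier coefficients of $e^{\ii\theta}$ are then at most $e^{1-2\pi\delta|k|_1}$, so (A3) holds with $r=O(\delta^{-1}\ln N)$. Here $\delta$ plays the role of the decoherence length divided by the aperture. Up to logarithms, $W$ is therefore the number of coherent patches of the array. The phases $\theta_j$ need not be small.

\subsection{The inverse problem with cross correlation data}

The matrix $bb^*$ determines $b$ up to a global phase, which is immaterial. We may therefore form the back-propagated image
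\begin{equation}\label{eq:u}
u=\Fc^*b=Ax,\qquad x=\rho+\sigma\xi',
\end{equation}
where $\xi'$ is again white Gaussian noise. Besides $u$, the algorithm is given $r$, $p$, $\gamma$ and the mean power $v=\E|x_0|^2$. It is told nothing else about the screen. Adding an affine function to $\theta$ has the same effect as translating $\rho$ and changing its global phase, so we seek $\rho$ up to these two operations.

\section{Quadratic filters and blind dimension reduction}\label{sec:theory}

\subsection{Quadratic filters}

A Hermitian matrix $U$ supported near the origin defines the \emph{quadratic filter} $f=u^*Uu-v\tr U$. Its output at pixel $i$ is
\[
f(i)=(\tau_iu)^*U(\tau_iu)-v\tr U,
\]
which is an affine function of the cross correlations. Let $V=A^*UA$. We call $V$ the \emph{true matrix} of $f$; the algorithm knows $U$ but not $V$. With the centered intensities $e_k=|x_k|^2-v$,
\begin{equation}\label{eq:filter}
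f=\sum_kV_{kk}\,e_k+\sum_{k\ne l}V_{kl}\,\bar x_kx_l .
\end{equation}
The first sum is a blurred picture of the diagonal of $xx^*$, and the second is interference. Since the phases are uniform, all the terms are orthogonal in $L^2$. Let $P_1$ and $P_2$ be the orthogonal projections onto the spans of $\{e_k\}$ and of $\{\bar x_kx_l\}_{k\neq l}$. Set $\mu_j=\E e_0^j$. For a sparse scene, $v$, $\mu_2$ and $\mu_3$ are all of order $p$.

We want a filter with $f\approx e_k$ for a single $k$, and we construct it with two operations. The first is a \emph{pass}. Let $g$ be a filter or a product of two filters, let $I$ be a set of $n$ pixels, and let $P$ be the coordinate projection onto a window around the origin. The pass returns the filter $\Pi g$ with matrix
\begin{equation}\label{eq:pass}
U=\frac1n\sum_{i\in I}g(i)\,P\big[(\tau_iu)(\tau_iu)^*-v\,\Id\big]P .
\end{equation}
For a large enough window, the mean of $\Pi g$ is essentially $\mu_2P_1g+v^2P_2g$. A pass therefore damps the interference by a factor of order $p$, with no knowledge of $A$.

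The second operation is multiplication. If $f$ and $f'$ have the form \eqref{eq:filter}, with true matrices $V$ and $V'$, then independence and the uniform phases give
\begin{equation}\label{eq:mult}
P_1(ff')=\sum_k\Big(\frac{\mu_3}{\mu_2}V_{kk}V'_{kk}+2v\,\mathrm{Re}\sum_{l\ne k}V_{kl}\overline{V'_{kl}}\Big)e_k .
\end{equation}
Once the interference is small, the diagonals are multiplied entry by entry. Repeated multiplication then singles out the largest entry.

The following orders of magnitude explain \eqref{eq:law}; the appendix makes them precise. Relative to the variance of its input, a pass adds an error of variance $S^2/N$ to the interference, and an error of variance only $W/N$ to the diagonal part. We start from filters made of patches of $u$. Their variance exceeds that of their diagonal part by the factor $1+S^2/W$, and each multiplication brings the same factor back. The diagonal therefore survives if
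\[
\frac WN\Big(1+\frac{S^2}{W}\Big)=\frac{W+S^2}{N}\ll1 .
\]
Under the same condition, repeated passes remove the interference.

\subsection{Support recovery through an unknown screen}

\begin{theorem}\label{thm:main}
For every $d\ge1$ there is a constant $C_0$ with the following property. Fix $\gamma$ and $\kappa$, assume {\rm(A1)--(A3)}, and suppose that
\begin{equation}\label{eq:cond}
\ln^{C_0}N\le M\le\frac{N}{\ln^{C_0}N},\qquad
W\le\frac{N}{\ln^{C_0}N},\qquad
S\le\frac{\sqrt N}{\ln^{C_0}N}.
\end{equation}
The algorithm of Section~\ref{sec:algo} returns an image $\hat\rho$ and a kernel $\alpha$. With probability tending to one as $N\to\infty$, there are $k\in\Gamma$ and $\vartheta\in\mathbb R$ such that
\begin{gather*}
\supp\hat\rho=\supp\tau_k\rho,\qquad
\max_i|\hat\rho_i-e^{-\ii\vartheta}\rho_{i+k}|\le\frac1{\ln N},\\
|\alpha-e^{\ii\vartheta}A\delta_k|\le\frac1{\ln N}.
\end{gather*}
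The convergence is uniform over the screen and the law of the intensities. For large $N$, the algorithm uses at most $(N^2/M)\max\{W,N/M\}\ln^{C_0}N$ arithmetic operations.
\end{theorem}

By Parseval's identity, the last estimate says that $e^{\ii\theta}$ is also recovered in mean square, up to an affine phase. The theorem is optimal up to logarithms at the two ends of its range. If $W\le\sqrt N$, it allows almost as many sources as pixels. If $S\le\sqrt W$, it needs an image that is only slightly larger than one spot.

\begin{remark}\rm
We do not prove that $S\ll\sqrt N$ is necessary for polynomial time, but the same threshold appears in two related problems. When $W=N$ the screen can erase all the phases, and \eqref{eq:data} becomes sparse Fourier phase retrieval. The guarantee of \cite{JOH} for that problem reaches $N^{1/2-\epsilon}$ sources. Also, a vector of density $p$ planted in an otherwise Gaussian subspace of dimension $W$ in $\mathbb R^N$ can be found when $pW\ll\sqrt N$, with low-degree evidence of hardness beyond that point \cite{MW}. The span of the shifts of $u$ is not of this kind, since it approximately contains many sparse vectors. Neither result of \cite{MW} applies to it directly.
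\end{remark}

\section{Algorithmic implementation}\label{sec:algo}

Let $\ell=\lceil\ln N\rceil$. If $pW<1$, increase $r$ to the least value for which $pW\ge1$. Add independent white Gaussian noise of variance $p$ to $u$, and add $p$ to $\sigma^2$ and to $v$. Define the taper
\[
\psi_k=\min\{1,(2-|k|_\infty/R)_+\},\qquad R=\ell^{10}r .
\]

Different steps read different parts of the image. Cut $\Gamma$ into four quarters along its first coordinate. In the first quarter choose $\ell^{12}$ congruent slabs, each with $n\ge N/\ell^{13}$ pixels, at mutual distances greater than $2\ell^{12}r$. A \emph{search box} is a cube in a slab with between $\ell/p$ and $2^d\ell/p$ pixels, listed in a fixed order. By \eqref{eq:cond}, there is room for these sets if $C_0$ is large.

\begin{enumerate}
\item {\it Seeds.} Choose pixels $i_1,\dots,i_{\ell^2}$ in different slabs, and a search box in another slab. Let $z_i=\psi\,\tau_iu$ be the tapered patch at $i$. For each $i_0$ in the box, form the filter $g$ with matrix
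\[
\sum_{j=1}^{\ell^2}z_{i_j}z_{i_j}^*+\ell^{-3}z_{i_0}z_{i_0}^* .
\]

\item {\it Focusing.} For each seed $g$, compute $f_0=\Pi^\ell g$, where $\Pi^\ell$ means $\ell$ successive passes. For $0\le s<T=\ell^{10}$, compute in this order
\[
f_s'=\Pi^\ell g,\qquad f_{s+1}=\Pi^\ell(f_sf_s').
\]
Number the passes for one seed in their order of execution. Pass $\nu$ takes a new slab as its set $I$, and $\Lambda_{2R+2\nu r}$ as its window. All seeds use the same sequence of slabs.

\item {\it Candidates.} Choose a search box in a new slab. For each seed and each $i$ in this box, form $\alpha=U\tau_iu/|U\tau_iu|$, where $U$ is the matrix of $f_T$. Skip the cases in which $U\tau_iu=0$.

\item {\it Selection.} For each candidate, average $|\alpha^*\tau_iu|^4$ over the pixels $i$ of a slab. Do this for $\ell^2$ new slabs and take the median. Keep a candidate $\alpha$ with the largest median. This is the sharpness criterion of \cite{MB74}.

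\item {\it Image.} Repeat steps 1--4 in the third quarter to obtain $\alpha'$. Translate $\alpha'$ and change its phase so as to maximize $\mathrm{Re}\,\alpha^*\alpha'$. At each pixel $i$ compute $\alpha^*\tau_iu$ or $\alpha'^*\tau_iu$, using the kernel that was learned in the quarter farther from $i$. Set the values of modulus below $\sqrt\gamma/2$ to zero. The result is $\hat\rho$.
\end{enumerate}

\subsection{Computational cost}

We count operations up to powers of $\ell$, with the enlarged value of $W$. Each diagonal of $U$ acts by convolution on one of the sequences $(\bar u_ju_{j+s})_j$. Hence evaluating a filter, or forming \eqref{eq:pass}, takes $W$ fast Fourier transforms. Computing all the vectors $U\tau_iu$ takes the same number. There are $1/p$ seeds, so steps 1--3 cost $NW/p$. Step 4 tests $1/p^2\le W/p$ candidates, at a cost of $N$ each. This gives the bound in Theorem~\ref{thm:main}.

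\section{Conclusions}\label{sec:concl}

In the model (A1)--(A3), the reduction of a correlated image to its diagonal can be learned from one snapshot, without knowing the medium. It leads to exact support recovery at the resolution of the homogeneous medium, with almost $\sqrt N$ sources in every spot.

The result has limitations. The grid is periodic, the sources lie on it, and the screen changes only phases and is the same for all sources. The powers of $\ln N$ are large and we have not tried to reduce them. We report no numerical experiments. Whether a polynomial-time method can go beyond $S\approx\sqrt N$ is left open.

\appendix
\section{Proof of the Theorem}\label{sec:proofs}

Besides elementary facts, we use the inequalities of Hoeffding, Bernstein, Rosenthal and Efron--Stein; see \cite{BLM}. The constants $c$ and $C$ may depend on $d,\gamma,\kappa$, and $N$ is large. We write $X\lesssim Y$ if $X\le\ell^{q}Y$, with an exponent $q$ that depends only on $d$. In particular, $q$ does not depend on $C_0$.

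\subsection{Reductions and notation}

There are at most $3\ell^{11}$ passes for each seed. Put
\[
\Lambda=\Lambda_{\ell^{12}r},\qquad w=\#\Lambda,\qquad m=pw\ge1,\qquad
\eta^2=p+\frac wn+\frac{m^2}{n}.
\]
By \eqref{eq:cond}, we can make $\eta$ smaller than any prescribed negative power of $\ell$ by choosing $C_0$ large. We do this finitely many times. Note that $\eta\ge N^{-1/2}$ and that
\begin{equation}\label{eq:key}
\sqrt{w/n}\,\sqrt{1+pm}\le\eta .
\end{equation}

We make two changes in the model. Each alters the joint law of $(\rho,u)$ by $o(1)$ in total variation, so it suffices to treat the modified model.

First, we truncate the kernel of $A$ to $\Lambda_r$. Given $\rho$, the vector $u$ is Gaussian with covariance $\sigma^2\Id$, and $\sigma^2\ge p\ge1/N$. The truncation moves its mean by at most $N^{-9}\sigma$ and its covariance by at most $3N^{-10}\sigma^2$ in operator norm, which justifies the change. From now on $A$ has range $r$, and
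\begin{equation}\label{eq:almost}
\|A^*A-\Id\|_{\rm op}=\|AA^*-\Id\|_{\rm op}\le3N^{-10}.
\end{equation}
All filters now involve only the variables $x_k$ with $k\in\Lambda$, so different slabs read independent variables.

Second, we condition each $\xi'_k$ on $|\xi'_k|\le\ell$ and rescale it to have variance one. The $x_k$ remain independent, identically distributed and invariant under phase rotations. They satisfy
\[
|x_k|\le2,\qquad |x_k-\rho_k|\le C\ell\sqrt p,\qquad cp\le v,\mu_2,\mu_3\le Cp .
\]
The lower bounds hold because $e_k\ge\gamma/2$ at a source and $e_k\ge-v$ everywhere. For a fixed vector $\phi$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\Pp\big(|\phi^*x|>\ell|\phi|\big)\le4e^{-c\ell^2}.
\end{equation}

Because of the truncation, \eqref{eq:filter} acquires the constant term $f_\emptyset=v\tr U(AA^*-\Id)$. Write $V_k$ for row $k$ of $V$, and $V_k^\circ$ for this row without its diagonal entry. Let $\E_k$ denote averaging over $x_k$, and let $D_k=1-\E_k$. With $\|\cdot\|$ the $L^2$ norm over $x$,
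\begin{equation}\label{eq:norms}
\begin{gathered}
\|f\|^2=f_\emptyset^2+\mu_2\sum_kV_{kk}^2+v^2\sum_k|V_k^\circ|^2,\\
\|D_kf\|^2=\mu_2V_{kk}^2+2v^2|V_k^\circ|^2 .
\end{gathered}
\end{equation}
Since $\|f\|\ge v|V|$ and $|U|\le2|V|$, estimate \eqref{eq:almost} gives
\begin{equation}\label{eq:const}
|f_\emptyset|\le N^{-9}\|f\| .
\end{equation}

We also need a norm that gives extra weight to one site,
\[
\|g\|_k^2=\|g\|^2+m\|D_kg\|^2 .
\]
The symbol $\|\cdot\|_\bullet$ stands for either $\|\cdot\|$ or $\|\cdot\|_k$. The projections $P_1$ and $P_2$ commute with $D_k$, so they are contractions for both norms. A function computed by the algorithm has random coefficients. In that case the norm is taken over an independent copy of $x$, and then in mean square over the coefficients.

Every function of $x$ has the orthogonal Hoeffding decomposition $F=\sum_JF_J$, where $F_J=\prod_{j\in J}D_j\prod_{j\notin J}\E_jF$. Its \emph{degree} is the largest size of a set $J$ with $F_J\ne0$. For functions of degree at most $q$,
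\begin{equation}\label{eq:deg}
\begin{gathered}
\sum_j\|D_jF\|^2\le q\|F\|^2,\qquad
\Big\|\sum_jD_jF^{j}\Big\|^2\le q\sum_j\|F^{j}\|^2,\\
\Big\|\sum_{j\ne j'}D_jD_{j'}F^{jj'}\Big\|^2\le q^2\sum_{j\ne j'}\|F^{jj'}\|^2 .
\end{gathered}
\end{equation}
Indeed, a set $J$ contains at most $q$ indices and at most $q^2$ ordered pairs.

Multiplying a filter by a positive number does not change the candidates. In the analysis we therefore divide \eqref{eq:pass} by $\mu_2$. The \emph{interior} of pass $\nu$ is $\Lambda_{2R+(2\nu-1)r}$. It contains every site on which the seed or an earlier filter depends.

\subsection{Removing the off-diagonal terms}

In Lemmas~\ref{lem:pass} and~\ref{lem:purify}, $g$ is real and has degree at most four. It depends only on sites that are interior for the passes considered, and its coefficients are independent of the variables that these passes read. The site $k$ is also interior.

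\begin{lemma}\label{lem:pass}
The error $\zeta=\Pi g-P_1g$ and the true matrix $V$ of $\Pi g$ satisfy
\[
\|P_1\zeta\|_\bullet\lesssim\sqrt{w/n}\,\|g\|_\bullet,\qquad
\|\zeta\|_\bullet\lesssim\eta\|g\|_\bullet,\qquad
pm\,\E|V_k^\circ|^2\lesssim\eta^2\|g\|_k^2 .
\]
\end{lemma}

\begin{proof}
Condition on the coefficients of $g$. Write $\tau_iF$ for $F(\tau_ix)$, and define the matrix
\[
Y=\frac1{\mu_2n}\sum_{i\in I}\tau_i\big[g\,(xx^*-v\,\Id)\big]
\]
on $\Lambda\times\Lambda$. With $G=A^*PA$, formula \eqref{eq:pass} gives
\[
V=GYG+\frac v{\mu_2n}\sum_{i\in I}g(i)\,(G^2-G).
\]
Let $P_{\rm in}$ be the projection onto the interior, and set $G_0=P_{\rm in}+(\Id-P_{\rm in})G(\Id-P_{\rm in})$. Since $PAP_{\rm in}=AP_{\rm in}$, both $G-G_0$ and $G^2-G$ have operator norm $O(N^{-10})$ by \eqref{eq:almost}. Also $|Y|\le CN^2n^{-1}\sum_i|g(i)|$. Therefore
\begin{equation}\label{eq:GYG}
V=G_0YG_0+E,\qquad \E|E|^2\le CN^{-16}\|g\|^2 .
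\end{equation}
The mean $\bar V=\E Y$ is supported in the interior, so $G_0\bar VG_0=\bar V$. Substituted in \eqref{eq:filter}, it gives the function $P_1g+(v^2/\mu_2)P_2g$.

We split $Y-\bar V=Y'+Y''$. The matrix $Y'$ has zero diagonal, and
\[
Y'_{jl}=\frac1{\mu_2n}\sum_{i\in I}\tau_i\big[x_j\bar x_l\,\E_j\E_lg\big],\qquad j\ne l .
\]
Then $\mu_2Y''_{jl}$ is the centered average of the shifts of
\[
F^{jl}=x_j\bar x_l\,(D_j\E_lg+D_l\E_jg+D_jD_lg)\quad(j\ne l),\qquad F^{jj}=e_jg .
\]

\emph{The matrix $Y''$ is small.} Let $F$ have degree at most six and depend only on sites in $\Lambda$. Write $F=D_jF+D_l\E_jF+\E_j\E_lF$. The shifts of each of the first two terms can be summed with the second inequality in \eqref{eq:deg}. A shift of the third term is independent of all but $2^dw$ of the others. Hence
\[
\Var\Big(\frac1n\sum_{i\in I}\tau_iF\Big)\le\frac Cn\big(\|F\|^2+w\|\E_j\E_lF\|^2\big).
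\]
Boundedness, independence and the Cauchy--Schwarz inequality give, for $j\ne l$,
\begin{gather*}
\|F^{jl}\|^2\le C\big(p\|D_jg\|^2+p\|D_lg\|^2+\|D_jD_lg\|^2\big),\\
\|\E_j\E_lF^{jl}\|^2\le v^2\|D_jD_lg\|^2,\\
\|F^{jj}\|^2\le C\big(p\|g\|^2+\|D_jg\|^2\big),\qquad
\|\E_jF^{jj}\|^2\le\mu_2\|D_jg\|^2 .
\end{gather*}
We sum over $l$, and then over $j$, using \eqref{eq:deg} and $pw\ge1$. This yields
\begin{equation}\label{eq:Y2}
\E|Y''_j|^2\le\frac C{np}\big(\|g\|^2+w\|D_jg\|^2\big),\qquad
\E|Y''|^2\le\frac{Cw}{np}\|g\|^2 .
\end{equation}

\emph{The matrix $Y'$ is spread out.} For vectors $\phi$ and $\phi'$ supported in $\Lambda$,
\[
\phi^*Y'\phi'=\frac1{\mu_2n}\sum_{j\ne j'}x_j\bar x_{j'}\,\E_j\E_{j'}\sum_{i\in I}\bar\phi_{j-i}\,\phi'_{j'-i}\,\tau_ig .
\]
By the third inequality in \eqref{eq:deg}, followed by expansion of the square,
\begin{equation}\label{eq:Y1}
\begin{split}
\E|\phi^*Y'\phi'|^2&\le\frac C{n^2}\sum_{j,j'}\Big\|\sum_{i\in I}\bar\phi_{j-i}\,\phi'_{j'-i}\,\tau_ig\Big\|^2\\
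&\le\frac{C\|g\|^2}n\sum_{s}|\phi^*\tau_s\phi|\,|\phi'^*\tau_s\phi'| .
\end{split}
\end{equation}
In particular, $\E|Y'_{jl}|^2\le C\|g\|^2/n$.

Now take $\phi=\phi'=G_0\delta_j$. By Parseval's identity, the last sum in \eqref{eq:Y1} is at most $|\phi|^2\max|\hat\phi|^2$, where $\hat\phi=\sqrt N\Fc\phi$. On the Fourier side, $A$ and $A^*$ multiply by symbols bounded by two. The projection $P$ convolves with a Dirichlet kernel, which increases the supremum by a factor of at most $(C\ell)^d$. The difference $G-G_0$ contributes $O(N^{-9})$. Thus $\max|\hat\phi|\lesssim1$, and
\[
\E|(G_0Y'G_0)_{jj}|^2\lesssim\|g\|^2/n
\]
for every $j$, interior or not.

\emph{Conclusion.} Let $Z=V-\bar V$. We combine these bounds with \eqref{eq:GYG} and \eqref{eq:Y2}, using $\|G_0\|_{\rm op}\le2$, $G_0\delta_k=\delta_k$ and $1/p\le w$. We obtain
\begin{align*}
p\,\E\sum_jZ_{jj}^2&\lesssim\frac wn\|g\|^2,&
p^2\,\E|Z|^2&\lesssim\frac{m^2}n\|g\|^2,\\
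pm\,\E Z_{kk}^2&\lesssim\frac wn\|g\|_k^2,&
pm\,\E|Z_k|^2&\lesssim\frac{m^2}n\|g\|^2+\frac wn\,m\|D_kg\|^2 .
\end{align*}
By \eqref{eq:norms}, the two bounds on the left prove the first claim. The second claim follows from all four bounds, from \eqref{eq:const}, and from $v^2/\mu_2\le Cp$. The third follows from the last bound and from $|\bar V_k^\circ|^2\le(v/\mu_2)^2\|D_kg\|^2$, which is Bessel's inequality.
\end{proof}

\begin{lemma}\label{lem:purify}
If $\|P_1g\|_\bullet\le X$ and $\|g\|_\bullet\le\sqrt{1+pm}\,X$, then
\[
\|\Pi^\ell g-P_1g\|_\bullet\lesssim\eta X .
\]
When the norm is $\|\cdot\|_k$, the true matrix of $\Pi^\ell g$ also satisfies $pm\,\E|V_k^\circ|^2\lesssim\eta^2X^2$.
\end{lemma}

\begin{proof}
Let $L$ be the power of $\ell$ hidden in Lemma~\ref{lem:pass}. We may assume that $6L\ell\eta\le1$. Put $g_s=\Pi^sg$. We show by induction that $\|g_s\|_\bullet\le4X+e^{-s}\|g\|_\bullet$ for $s\le\ell$. If this holds up to $s$, then by \eqref{eq:key},
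\[
\|P_1g_s-P_1g\|_\bullet\le L\sqrt{w/n}\sum_{j<s}\|g_j\|_\bullet\le6L\ell\eta X\le X .
\]
Hence $\|g_{s+1}\|_\bullet\le2X+L\eta\|g_s\|_\bullet$, which closes the induction. In particular $\|g_{\ell-1}\|_\bullet\le5X$. Both claims follow by applying Lemma~\ref{lem:pass} to $g_{\ell-1}$ and using the last display with $s=\ell-1$.
\end{proof}

\subsection{Products of filters}

\begin{lemma}\label{lem:product}
Let $f$ be a real function of degree at most two, and let $f'$ be a filter with true matrix $V'$, both with fixed coefficients. Then
\begin{align}
\|ff'\|^2&\le C\|f\|^2\|f'\|^2+C\sum_j\|D_jf\|^2|V_j'|^2,\label{eq:prod1}\\
\|D_k(ff')\|^2&\le2\|(D_kf)f'\|^2+Cp\,\|f\|^2|V'_k|^2 .\label{eq:prod2}
\end{align}
\end{lemma}

\begin{proof}
Let $F$ and $F'$ be real and of degree at most two. Define $\Phi_{K}=\sum_{J\supseteq K}\E[F_J^2\mid x_K]$, and define $\Phi'_K$ from $F'$ in the same way. We claim that
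\begin{equation}\label{eq:general}
\|FF'\|^2\le C\sum_K\E\big[\Phi_K\Phi_K'\big].
\end{equation}
In each product $F_JF'_{J'}$, insert $1=D_j+\E_j$ for every $j\in J\cap J'$. Let $K$ be the set of sites where $D_j$ is chosen, and $K_0$ the set where $\E_j$ is chosen. Put $J_1=J\setminus J'$ and $J_2=J'\setminus J$. The resulting term is a Hoeffding component on $J_1\cup J_2\cup K$.

Group the terms by the triple $(J_1,J_2,K)$. Groups with different unions are orthogonal, and at most $3^4$ triples have the same union. By Cauchy--Schwarz, the squared norm of one group is at most
\[
\E\Big[\Big(\sum_{K_0}\E_{K_0}F^2_{J_1\cup K\cup K_0}\Big)\Big(\sum_{K_0}\E_{K_0}F'^{\,2}_{J_2\cup K\cup K_0}\Big)\Big],
\]
where $\E_{K_0}$ averages over the sites in $K_0$. The two factors are independent given $x_K$. When we sum over $J_1$ and $J_2$, each set $J\supseteq K$ occurs at most four times in each factor. This proves \eqref{eq:general}.

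We have $\E\Phi_K=\|\prod_{j\in K}D_jF\|^2$. For $F'=f'$, we have $\Phi'_\emptyset=\|f'\|^2$, and $\Phi'_K\le C|V'_j|^2$ whenever $j\in K$. This gives \eqref{eq:prod1}.

Next, $D_k(ff')=D_k[(D_kf)f'+(\E_kf)(D_kf')]$. Apply \eqref{eq:general} with $F=\E_kf$ and $F'=D_kf'$. Only sets $K$ that do not contain $k$ contribute. For these sets $x_k$ is averaged out, so $\Phi'_K\le Cp|V'_k|^2$. This gives \eqref{eq:prod2}.
\end{proof}

\subsection{One seed has a dominant diagonal entry}

\begin{lemma}\label{lem:seed}
With probability $1-o(1)$, there are a site $k_*\in\Lambda_{2R}$ and a seed $g$, both determined by the variables read in step 1, with the following properties. After multiplication by a positive number, $P_1g=\sum_kh_ke_k$ with
\[
h_{k_*}=1,\qquad 0\le h_k\le1-\ell^{-8}\quad(k\ne k_*).
\]
Moreover, $\|P_1g\|_k\lesssim\sqrt{pm}$ and $\|g\|_k\lesssim\sqrt{pm(1+pm)}$ for every $k$.
\end{lemma}

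\begin{proof}
Let $y=A^*z_i=A^*\psi A\,\tau_ix$. Since $\psi$ is $1/R$-Lipschitz and $A$ has range $r$, we have $|A^*\psi A\delta_k-\psi_k\delta_k|\le2\ell^{-10}$. By \eqref{eq:hoeff} and Bernstein's inequality, with probability $1-o(1)$ all the patches used in step 1 satisfy
\begin{equation}\label{eq:patch}
\max_k|y_k-\psi_k\rho_{i+k}|\le3\ell^{-9},\qquad |y|^2\lesssim m .
\end{equation}
The true matrix $V$ of a seed is a weighted sum of $\ell^2+1$ matrices $yy^*$. Hence its diagonal is nonnegative, and
\[
V_{kk}\lesssim1,\qquad\sum_kV_{kk}^2\lesssim m,\qquad |V_k|^2\lesssim m,\qquad|V|^2\lesssim m^2 .
\]
By \eqref{eq:norms} and \eqref{eq:const}, these give the two norm bounds before normalization.

Put $\omega=\ell^{-3}$, $X_k=\sum_{j=1}^{\ell^2}\chi_{i_j+k}$ and $H_k=\psi_k^2X_k$. The $X_k$, $k\in\Lambda_{2R}$, are independent. Let $k_*$ be the first maximizer of $H$. Since $pW\ge1$, we have $H_{k_*}\ge\gamma$ with probability at least $1-e^{-\ell^2}$. On this event, every site of
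\[
\mathcal N=\{k:H_k\ge H_{k_*}-\omega\}
\]
has $\psi_k^2\ge\gamma/(2\ell^2)$, and therefore $\gamma\psi_k^2>\omega$.

We bound the size of $\mathcal N$. The number $B$ of nonzero terms in $X_k$ is binomial with parameters $\ell^2$ and $p$. Thus $\Pp(B>\ell)\le N^{-2}$, and $\Pp(B=j+1)\ge(\ell p/2)\,\Pp(B=j)$ for $j\le\ell$. One more nonzero term increases $X_k$ by at least $\gamma$. So for every real $t$,
\[
\Pp(X_k\ge t)\le\frac2{\ell p}\,\Pp(X_k\ge t+\gamma)+N^{-2}.
\]
For a site with $\gamma\psi_k^2>\omega$, we apply this conditionally on the other sites and get
\[
\Pp(k\in\mathcal N)\le\frac2{\ell p}\,\Pp\Big(H_k>\max_{l\ne k}H_l\Big)+N^{-2}.
\]
The events on the right are disjoint. Hence $p\,\E[\#\mathcal N;\,H_{k_*}\ge\gamma]\le3/\ell$.

Let $i_0$ be the first pixel of the search box for which $\chi_{i_0+k_*}>0$. It exists with probability at least $1-e^{-\ell}$. Given $i_0$, every other pixel near the box is either known to be empty or is occupied with probability $p$. So, with probability $1-O(1/\ell)$, we have $\chi_{i_0+k}=0$ for all $k\in\mathcal N\setminus\{k_*\}$. Then $H_k+\omega\psi_k^2\chi_{i_0+k}$ is at most $H_{k_*}$ for $k\ne k_*$, and it is at least $H_{k_*}+\gamma^2\ell^{-5}/2$ for $k=k_*$.

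By \eqref{eq:patch}, the diagonal of the seed for $i_0$ differs from these numbers by at most $C\ell^{-7}$. Its largest entry is therefore at $k_*$, lies in $[\gamma,\ell^2+2]$, and exceeds all the others by $c\ell^{-5}$. Dividing by this entry proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Condition on the variables read in step 1, and follow the normalized seed $g$ of Lemma~\ref{lem:seed}. In this subsection $\|\cdot\|_\bullet$ is either $\|\cdot\|$ or $\|\cdot\|_{k_*}$. We rescale the recursion to $f_{s+1}=(\mu_2/\mu_3)\Pi^\ell(f_sf'_s)$. For a filter $f$ with true matrix $V$, define
\[
\mathcal Hf=\sum_kh_kV_{kk}e_k .
\]
This map is a contraction for both norms.

\paragraph{One multiplication.} Write $f=f_s$ and $f'=f_s'$, with true matrices $V$ and $V'$. Their coefficients are independent. The site $k_*$ and all the sites on which $f$ depends are interior for the passes that produce $f'$. At every such site $k$, Lemma~\ref{lem:purify} with $X\lesssim\sqrt{pm}$ gives
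\begin{equation}\label{eq:copy}
\|f'\|_k\lesssim\sqrt{pm},\qquad
\E(V'_{kk}-h_k)^2\lesssim\eta^2,\qquad
\E|V_k'^{\,\circ}|^2\lesssim\eta^2 .
\end{equation}
In particular $\E|V'_k|^2\lesssim1$. Apply \eqref{eq:prod1} to $f$ and to $D_{k_*}f$, and use \eqref{eq:prod2}. Averaging over the independent coefficients gives
\begin{align*}
\|ff'\|^2&\lesssim(1+pm)\|f\|^2,\\
m\|D_{k_*}(ff')\|^2&\lesssim(1+pm)\,m\|D_{k_*}f\|^2+pm\|f\|^2 .
\end{align*}
Thus $\|ff'\|_\bullet\lesssim\sqrt{1+pm}\,\|f\|_\bullet$.

Formula \eqref{eq:mult} holds up to the extra term $P_1(f_\emptyset f'+f'_\emptyset f)$. By \eqref{eq:const} and \eqref{eq:copy}, this term has norm at most $\eta\|f\|_\bullet$. Let $\epsilon_k$ be the difference between the coefficient of $e_k$ in \eqref{eq:mult} and $(\mu_3/\mu_2)h_kV_{kk}$. By \eqref{eq:copy}, Cauchy--Schwarz and \eqref{eq:norms},
\[
\mu_2\,\E\epsilon_k^2\lesssim\eta^2\mu_2\,\E\big[V_{kk}^2+v^2|V_k^\circ|^2\big]\le\eta^2\|D_kf\|^2 .
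\]
Summing over $k$, and taking $k=k_*$ separately, we find
\[
\|P_1(ff')-(\mu_3/\mu_2)\mathcal Hf\|_\bullet\lesssim\eta\|f\|_\bullet .
\]
So Lemma~\ref{lem:purify} applies to $ff'$ with $X\lesssim\|f\|_\bullet$. There is therefore a fixed power $L$ of $\ell$, independent of $s$, such that for both norms
\begin{equation}\label{eq:power}
\|f_{s+1}-\mathcal Hf_s\|_\bullet\le L\eta\,\|f_s\|_\bullet .
\end{equation}

\paragraph{Convergence.} Choose $C_0$ so that $LT\eta\le1$. The bounds \eqref{eq:copy} hold for $f_0$ at the site $k_*$. Hence \eqref{eq:power} gives $\|f_s\|_{k_*}\lesssim\sqrt{pm}$ for all $s\le T$.

Let $c_s$ be the coefficient of $e_{k_*}$ in $f_s$. Since $h_{k_*}=1$, the weighted norm in \eqref{eq:power} gives
\[
m\mu_2\,\E(c_{s+1}-c_s)^2\lesssim\eta^2pm .
\]
As $T$ is a fixed power of $\ell$, it follows that $\E(c_s-1)^2\lesssim\eta^2$ for all $s\le T$.

Now put $\beta_s=\|f_s-c_se_{k_*}\|$. The unweighted norm in \eqref{eq:power} gives
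\[
\beta_{s+1}\le(1-\ell^{-8})\beta_s+L\eta\,(\beta_s+C\sqrt p).
\]
Since $\beta_0\lesssim\sqrt{pm}$ and $T=\ell^{10}$, we obtain $\beta_T\lesssim\eta\sqrt p$.

Let $V$ now be the true matrix of $f_T$, and put $Q=V-\delta_{k_*}\delta_{k_*}^*$. The bounds on $c_T$ and $\beta_T$, formula \eqref{eq:norms} and the last claim of Lemma~\ref{lem:purify} show that
\begin{equation}\label{eq:Q}
p\,\E|Q|^2\lesssim\eta^2,\qquad\E|Q\delta_{k_*}|^2\lesssim\eta^2 .
\end{equation}

\paragraph{One candidate is good.} To each candidate $\alpha$ we associate $\phi=A^*\alpha$. It is supported in $\Lambda$, has norm $1+O(N^{-10})$, and satisfies $\alpha^*\tau_iu=\phi^*\tau_ix$.

Let $i$ be the first pixel of the box in step 3 for which $\rho_{i+k_*}\ne0$. It exists with probability at least $1-e^{-\ell}$. Given $i$, the entries of $\tau_ix$ on $\Lambda$ are independent, centered and independent of $Q$. The entry at $k_*$ has modulus in $[\sqrt\gamma/2,2]$, and the others have variance at most $v$. By \eqref{eq:Q},
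\[
\E|Q\tau_ix|^2\le4\,\E|Q\delta_{k_*}|^2+v\,\E|Q|^2\lesssim\eta^2 .
\]
Thus $|Q\tau_ix|\le\eta^{1/2}$ with probability $1-o(1)$. The vector $\phi$ of this candidate is proportional to $V\tau_ix=x_{i+k_*}\delta_{k_*}+Q\tau_ix$. Therefore it satisfies
\begin{equation}\label{eq:sharp}
\sum_k|\phi_k|^4\ge1-C\eta^{1/2}.
\end{equation}

\paragraph{The selected candidate is good.} Condition on all the candidates. They are independent of the variables read in step 4. For one of them, let $F=|\phi^*x|^4$. Then
\[
\E F=\big(\E|x_0|^4-2v^2\big)\sum_k|\phi_k|^4+2v^2|\phi|^4,\qquad \E|x_0|^4-2v^2\ge cp .
\]
Let $y$ be the sum $\phi^*x$ without its $k$th term. Rosenthal's inequality gives $\E|y|^6\le Cp$, and so
\[
\|D_kF\|\le\big\|F-|y|^4\big\|\le C\big(p|\phi_k|+\sqrt p\,|\phi_k|^4\big).
\]
By the Efron--Stein inequality and Young's convolution inequality,
\[
\Var\Big(\frac1n\sum_{i\in I}\tau_iF\Big)\le\frac1n\Big(\sum_k\|D_kF\|\Big)^2\le\frac{C(p^2w+p)}n\le Cp^2\eta^2 .
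\]
The median of $\ell^2$ independent averages is therefore within $Cp\eta$ of $\E F$, except with probability $e^{-c\ell^2}$. There are at most $N^2$ candidates, so with probability $1-o(1)$ this holds for all of them. The selected candidate then satisfies \eqref{eq:sharp}, with a larger constant.

Since $\sum_k|\phi_k|^4\le|\phi|^2\max_k|\phi_k|^2$, there are $k\in\Lambda$ and $\vartheta$ with
\begin{equation}\label{eq:final}
|\phi-e^{\ii\vartheta}\delta_k|\le C\eta^{1/4}.
\end{equation}
By \eqref{eq:almost}, this proves the estimate for $\alpha$, for the truncated kernel and hence for the original one.

\paragraph{The image.} Suppose that $i$ is at distance greater than $2\ell^{12}r$ from the first quarter. Then $\tau_ix$, restricted to $\Lambda$, is independent of $\phi$, $k$ and $\vartheta$. By \eqref{eq:hoeff} and \eqref{eq:final}, with probability $1-o(1)$, all such pixels satisfy
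\begin{equation}\label{eq:pixel}
|\alpha^*\tau_iu-e^{-\ii\vartheta}\rho_{i+k}|\le C\ell\eta^{1/4}+C\ell\sqrt p .
\end{equation}
The same statement holds for $\alpha'$ and the third quarter, before alignment, with its own $k'$ and $\vartheta'$.

By \eqref{eq:almost} and \eqref{eq:final}, $|\alpha^*\tau_s\alpha'|$ is at least $1-C\eta^{1/4}$ for $s=k'-k$, and at most $C\eta^{1/4}$ for every other $s$. The alignment in step 5 therefore finds this shift, and it finds the relative phase to within $C\eta^{1/4}$. The shift is at most $2\ell^{12}r$, while every pixel is at distance at least $N^{1/d}/9$ from the farther of the two quarters. So \eqref{eq:pixel} holds at every pixel for the kernel used there, with the same $k$ and $\vartheta$.

For $C_0$ large, the right side of \eqref{eq:pixel} is less than $1/\ln N$. Every source has modulus at least $\sqrt\gamma$, so thresholding at $\sqrt\gamma/2$ keeps exactly the sources. The operation count was given in Section~\ref{sec:algo}. This completes the proof. \hfill$\square$

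\begin{thebibliography}{99}

\bibitem{AGHKT} A. Anandkumar, R. Ge, D. Hsu, S. Kakade and M. Telgarsky, Tensor decompositions for learning latent variable models, {\it J. Mach. Learn. Res.} 15 (2014).

\bibitem{AY} A. Auddy and M. Yuan, Large dimensional independent component analysis: statistical optimality and computational tractability, arXiv:2303.18156.

\bibitem{BG21} L. Borcea and J. Garnier, Imaging in random media by two-point coherent interferometry, {\it SIAM J. Imaging Sci.} 14 (2021).

\bibitem{BGPT11} L. Borcea, J. Garnier, G. Papanicolaou and C. Tsogka, Enhanced statistical stability in coherent interferometric imaging, {\it Inverse Problems} 27 (2011).

\bibitem{BK17} L. Borcea and I. Kocyigit, Imaging in random media with convex optimization, {\it SIAM J. Imaging Sci.} 10 (2017).

\bibitem{BPT05} L. Borcea, G. Papanicolaou and C. Tsogka, Interferometric array imaging in clutter, {\it Inverse Problems} 21 (2005).

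\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, {\it Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{CS93} J.-F. Cardoso and A. Souloumiac, Blind beamforming for non-Gaussian signals, {\it IEE Proc. F} 140 (1993).

\bibitem{GP16} J. Garnier and G. Papanicolaou, {\it Passive Imaging with Ambient Noise}, Cambridge University Press, 2016.

\bibitem{HP} M. Hardt and E. Price, The noisy power method: a meta algorithm with applications, {\it Advances in Neural Information Processing Systems} 27 (2014).

\bibitem{JOH} K. Jaganathan, S. Oymak and B. Hassibi, Sparse phase retrieval: uniqueness guarantees and recovery algorithms, {\it IEEE Trans. Signal Process.} 65 (2017).

\bibitem{KZLW} H.-W. Kuo, Y. Zhang, Y. Lau and J. Wright, Geometry and symmetry in short-and-sparse deconvolution, {\it SIAM J. Math. Data Sci.} 2 (2020).

\bibitem{LYCM} S. Liu, H. Yang, J. Chen and A. Maleki, Fundamental limits of coherent imaging in the presence of atmospheric turbulence, arXiv:2611.06784.

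\bibitem{MW} C. Mao and A. S. Wein, Optimal spectral recovery of a planted vector in a subspace, arXiv:2105.15081.

\bibitem{MNPT} M. Moscoso, A. Novikov, G. Papanicolaou and C. Tsogka, Fast signal recovery from quadratic measurements, arXiv:2010.07012.

\bibitem{MB74} R. A. Muller and A. Buffington, Real-time correction of atmospherically degraded telescope images through image sharpening, {\it J. Opt. Soc. Am.} 64 (1974).

\bibitem{NW} A. Novikov and S. White, Dictionary learning for the almost-linear sparsity regime, {\it Proc. Algorithmic Learning Theory} (2023).

\bibitem{SW93} O. Shalvi and E. Weinstein, Super-exponential methods for blind deconvolution, {\it IEEE Trans. Inform. Theory} 39 (1993).

\bibitem{SC} L. Shi and Y. Chi, Manifold gradient descent solves multi-channel sparse blind deconvolution provably and efficiently, {\it IEEE Trans. Inform. Theory} 67 (2021).

\bibitem{ZKW} Y. Zhang, H.-W. Kuo and J. Wright, Structured local optima in sparse blind deconvolution, {\it IEEE Trans. Inform. Theory} 66 (2020).

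\end{thebibliography}

\end{document}
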